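\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\bn}{{\sim}}
\newcommand{\TLs}{\mathrm{TeamLTL}^{s}(\bn)}
\newcommand{\TLa}{\mathrm{TeamLTL}^{a}(\bn)}
\newcommand{\FOE}{\mathrm{FO}[<,E]}
\newcommand{\Sy}{\mathrm{Sync}[<]}
\newcommand{\Syp}{\mathrm{Sync}[<,+]}
\newcommand{\Sym}{\mathrm{Sync}[<,\in]}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Breg}{\mathcal{B}_{\mathrm{reg}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\traces}{\mathrm{Traces}}

\begin{document}
\title{A Peled--Wilke Theorem for TeamLTL and Synchronous Hyperlogics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A hyperproperty is stutter invariant if its truth on a set of traces depends only on the stutter classes represented in the set. We determine the stutter-invariant fragments of TeamLTL with Boolean negation, under both the synchronous and the asynchronous semantics, of HyperLTL, and of first-order logic with the equal-level predicate. Over a finite set of propositions they all consist of the Boolean combinations of statements ``every trace satisfies $\alpha$'', where $\alpha$ is a next-free LTL formula. For the first-order logic this remains true after adding second-order quantification over the traces of the model and addition of time points. An $\omega$-regular version covers HyperQPTL. For HyperLTL sentences promised to be stutter invariant, with any number of quantifier alternations, model checking is EXPSPACE-complete and satisfiability is 2NEXPTIME-complete. If invariance is required only among finite Kripke structures, the characterization holds for alternation-free HyperLTL and fails for the prefix $\forall\exists$.
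\end{abstract}

\section{Introduction}

Two classical theorems describe what linear temporal logic (LTL) can express. By Kamp's theorem it has the power of first-order logic over traces \cite{Kamp,GPSS}. By the theorem of Peled and Wilke \cite{PW}, its formulas without the next operator $X$ define exactly those LTL properties that are insensitive to the repetition of states. Such stutter-invariant properties are the appropriate ones when the speed of a system is not part of its specification \cite{Lamport}.

Many security requirements compare several traces, and so they are hyperproperties \cite{CS}. One family of logics for hyperproperties quantifies over traces. It includes HyperLTL \cite{HyperLTL}, HyperQPTL \cite{Rabe,Hierarchy} and first-order logic with the equal-level predicate, $\FOE$ \cite{FZ}. Another family evaluates LTL on sets of traces by means of team semantics, which can be synchronous or asynchronous \cite{KMVZ}. With the Boolean negation $\bn$ one obtains the logics $\TLs$ and $\TLa$. L\"uck \cite{Lueck} showed that satisfiability and model checking for the former are equivalent to third-order arithmetic.

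Stuttering matters for hyperproperties too. An attacker without a clock sees the order of the outputs but not their timing, and observational determinism for concurrent programs therefore compares traces up to stuttering \cite{ZM}. Several logics have been designed for such comparisons, including Asynchronous HyperLTL \cite{AHLTL} and HyperLTL with stuttering or contexts \cite{BPS21}. Their model checking problems are highly undecidable (see \cite{RZ}). Particular asynchronous properties are known to be out of reach of particular synchronous logics \cite{Flavors,BPS22}, but these separations do not tell us which timing-insensitive properties are within reach.

The notion needed to ask this question was introduced by Kontinen and Sandstr\"om \cite{KS}. They defined an asynchronous stutter equivalence of teams, under which every trace is retimed independently of the others. They also embedded both team logics into second-order logic, and asked how $\TLa$ relates to $\TLs$ and to Asynchronous HyperLTL.

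In this article we characterize the definable hyperproperties that are invariant under their equivalence. The answer is the same for $\TLs$, $\TLa$, HyperLTL, $\FOE$, and a much stronger logic with second-order quantification over the traces of the team and addition of time points. \emph{A stutter-invariant hyperproperty is definable in one of these logics if and only if it is a Boolean combination of statements ``every trace satisfies $\alpha$'' with $\alpha$ an $X$-free LTL formula.} Thus a specification in these logics that does not depend on timing can only sort the traces into finitely many classes and say which classes occur. In particular, the two team logics have the same stutter-invariant fragment, and this fragment is exactly what they share with $X$-free Asynchronous HyperLTL. For HyperLTL the proof also yields elementary decision procedures for the stutter-invariant sentences. Without invariance, model checking is TOWER-complete \cite{Rabe,MZ} and satisfiability is $\Sigma^1_1$-complete \cite{FKTZ}.

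Boolean combinations of one-trace statements were considered by Kontinen, Sandstr\"om and Virtema \cite{KSV23,KSV24}, who showed that they capture a syntactic fragment of TeamLTL with negation under a lax asynchronous semantics. Here they arise from a semantic hypothesis. Our proofs use Ramsey factorizations and the composition of Ehrenfeucht--Fra\"iss\'e games \cite{PP,Thomas}. For a fixed number of components, the idea of moving one component at a time is familiar from the theory of Mazurkiewicz traces \cite{DR}. The main construction below does this for teams of any cardinality, in a way that preserves all quantification over traces. Our treatment of addition adapts the sparse embeddings of Lynch \cite{Lynch}, known from the Crane Beach property \cite{Crane} and from collapse results for databases \cite{Schweikardt}.

Section 3 places the synchronous logics in a common framework. Section 4 shows how to retime two teams so that a given formula cannot separate them, and Section 5 derives the characterization. Section 6 deals with complexity. In Section 7 we show that several further extensions of the logics destroy the characterization, and we examine invariance over finite Kripke structures.

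\section{Preliminaries}

Throughout, $\AP$ is a finite non-empty set of propositions and $\Sigma=2^{\AP}$. A \emph{trace} is a word $t\in\Sigma^\omega$, and $t[i,j)$ and $t[i,\infty)$ denote its factors and suffixes. A \emph{block} of $t$ is a maximal factor, finite or infinite, in which only one letter occurs. A \emph{team} is a set of traces, and a \emph{hyperproperty} is a class of non-empty teams. Kripke structures $\Kr$ are finite, with one initial state and a left-total transition relation. The team generated by $\Kr$ is $\traces(\Kr)$.

\begin{definition}[Stutter equivalence]
Two $\omega$-words are stutter equivalent, $t\approx t'$, if $t=a_0^{m_0}a_1^{m_1}\cdots$ and $t'=a_0^{n_0}a_1^{n_1}\cdots$ for some letters $a_i$ and positive integers $m_i,n_i$. For teams, $T\approx T'$ means that every trace of either team is stutter equivalent to a trace of the other. A language or a hyperproperty is stutter invariant if it is closed under $\approx$.
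\end{definition}

On finite teams this is the asynchronous stutter equivalence of \cite{KS}. Note that equivalent teams can have different cardinalities. A formula is called stutter invariant if the hyperproperty it defines is.

The logics $\TLs$ and $\TLa$ have the syntax
\[
\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bn\varphi\mid X\varphi\mid\varphi\,U\varphi .
\]
For $f\colon T\to\N$ let $T[f,\infty)=\{t[f(t),\infty)\mid t\in T\}$. A number in place of $f$ stands for a constant function.

\begin{definition}[Team semantics]
A team $T$ satisfies a literal if all its traces do. The connectives $\wedge$ and $\bn$ are classical. Further, $T\models\varphi\vee\psi$ if $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$, and $T\models X\varphi$ if $T[1,\infty)\models\varphi$.
\begin{itemize}
\item Synchronously, $T\models\varphi\,U\psi$ if for some $n$ we have $T[n,\infty)\models\psi$ and $T[m,\infty)\models\varphi$ for all $m<n$.
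\item Asynchronously, $T\models\varphi\,U\psi$ if for some $f\colon T\to\N$ we have $T[f,\infty)\models\psi$ and $T_f[g,\infty)\models\varphi$ for all $g\colon T_f\to\N$ with $g(t)<f(t)$ for every $t\in T_f$.
\end{itemize}
\end{definition}

In \cite{KS} the team $T_f$ is $T$, whereas the amended clause of \cite{KSV23} uses $T_f=\{t\in T\mid f(t)>0\}$. Our results hold for either choice. We abbreviate $\top=p\vee\neg p$, $F\varphi=\top U\varphi$ and $G\varphi=\bn F\bn\varphi$. Every LTL formula can be written with literals, $\wedge$, $\vee$, $X$, $U$ and $G$, without introducing $X$. By induction, such a formula holds in the empty team, and it holds in $\{t\}$ if and only if $t$ satisfies it classically.

A HyperLTL sentence has the form $Q_1\pi_1\ldots Q_n\pi_n\,\psi$. The quantifiers range over the team, and $\psi$ is an LTL formula with atoms $p_{\pi_i}$, evaluated on the tuple of traces viewed as a word over $\Sigma^n$. We also consider three extensions. HyperQPTL adds quantified propositions that have the same value on all traces. Closed-world $\mathrm{Hyper}^2\mathrm{LTL}$ adds quantifiers over subsets of the team \cite{SOH,FRZ}. In $\mathrm{HyperLTL}_C$ a temporal operator may advance only a specified set of the trace variables \cite{BPS21}. Finally, $\FOE$ is first-order logic over $T\times\N$ with the propositions, the order within each trace, and the relation $E$ of having the same time coordinate.

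\begin{definition}
The class $\B$ consists of the finite Boolean combinations of hyperproperties $\{T\mid T\subseteq L\}$ with $L$ definable in $X$-free LTL. The class $\Breg$ is defined likewise from the stutter-invariant $\omega$-regular languages $L$.
\end{definition}

\begin{example}
All members of $\B$ are stutter invariant, but omitting $X$ from a team formula does not guarantee invariance. Under either semantics, the formula $G\bn(\bn p\wedge\bn\neg p)$ holds in $\{\emptyset\{p\}^\omega\}$ and fails in the equivalent team $\{\emptyset\{p\}^\omega,\emptyset\emptyset\{p\}^\omega\}$. So Theorem 3 of \cite{KS}, which asserts invariance for all $X$-free formulas, requires a restriction. We make no use of that theorem.
\end{example}

For finite or infinite words over any alphabet, possibly infinite, we write $u\equiv_k v$ if Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game in which order and letters must be preserved. There is a \emph{first-order} version of the game, and a \emph{monadic} version in which sets of positions may be played as well. The following standard facts hold for both \cite{Thomas}.
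\begin{description}
\item[(E1)] The relation $\equiv_k$ is preserved by finite and infinite concatenation and by letter-to-letter maps.
\item[(E2)] Over $\Sigma$, the relation $\equiv_k$ is agreement on the sentences of quantifier rank $k$. It has finitely many classes, each defined by such a sentence. The classes of $\Sigma^+$ therefore form a finite semigroup.
\item[(E3)] There is $N_k\geq1$ with $a^{N_k}\equiv_k a^{mN_k}$ for all $a\in\Sigma$ and $m\geq1$. In the first-order version $a^m\equiv_k a^n$ for all $m,n\geq 2^k$, and we take $N_k=2^k$.
\end{description}

\section{Embedding Hyperlogics into Two-Sorted Logic}

The synchronous logics above quantify over traces and over time, but never over an object that assigns times to unboundedly many traces. The following definition isolates this feature.

\begin{definition}
The logic $\Sy$ is interpreted over a team $T$. It has trace variables $\pi$ ranging over $T$, relation variables $Y$ of all arities ranging over relations on $T$, and time variables $x$ ranging over $\N$. Formulas are built from the atoms $\pi=\pi'$, $Y(\bar\pi)$, $x=y$, $x<y$ and $p(\pi,x)$ by Boolean connectives and quantifiers. The atom $p(\pi,x)$ means $p\in\pi(x)$.

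The logic $\Syp$ adds the atoms $x+y=z$ to $\Sy$. The logic $\Sym$ instead adds quantified variables $Z$ for subsets of $\N$ and the atoms $x\in Z$. The rank of a formula is the nesting depth of its quantifiers over time points and sets of time points.
\end{definition}

\begin{proposition}\label{embed}
HyperLTL, $\FOE$, closed-world $\mathrm{Hyper}^2\mathrm{LTL}$ and $\TLs$ translate effectively into $\Sy$. Moreover, $\mathrm{HyperLTL}_C$ translates effectively into $\Syp$, and HyperQPTL into $\Sym$.
\end{proposition}
\begin{proof}
In each case we write out the truth definition. A variable of $\FOE$ becomes a pair $(\pi,x)$, and a quantified proposition becomes a set of time points. For $\mathrm{HyperLTL}_C$ we keep one time variable for each trace variable, and use addition to advance some of them by a common amount. A formula $\varphi$ of $\TLs$ becomes a formula $\varphi^*(Y,x)$ expressing $Y[x,\infty)\models\varphi$. In the case of $\vee$, every splitting of $Y[x,\infty)$ comes from a splitting of $Y$, obtained by taking preimages. \qed
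\end{proof}

Addition can be eliminated by slowing down the whole team. For $R\geq2$ let $t^R$ be the trace with $t^R(x)=t(n)$, where $n$ is least such that $x<R^{n+1}$. Put $T^R=\{t^R\mid t\in T\}$. Clearly $T^R\approx T$.

\begin{lemma}\label{addition}
From a sentence $\varphi$ of $\Syp$ one can compute $R\geq 2$ and a sentence $\varphi^\flat$ of $\Sy$ such that $T^R\models\varphi\Leftrightarrow T\models\varphi^\flat$ for all non-empty $T$.
\end{lemma}
\begin{proof}
The proof is given in the appendix. \qed
\end{proof}

\section{Retiming Teams}

In this section we show that two teams containing the same kinds of traces can be retimed so that a given formula does not distinguish them. The definitions and the lemmas apply to both versions of $\equiv_k$.

\begin{definition}[Types and retiming]
Let $h_K$ repeat every letter $N_K$ times. The type $\tp_K(t)$ is the $\equiv_K$-class of $h_K(t)$, and $\tp_K(T)=\{\tp_K(t)\mid t\in T\}$.

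A formula $\varphi$ has the retiming property at level $K$ if for all non-empty teams $T,T'$ with $\tp_K(T)=\tp_K(T')$ there are teams $S\approx T$ and $S'\approx T'$, of cardinality at most $|T\times T'|$, such that $S\models\varphi\Leftrightarrow S'\models\varphi$.
\end{definition}

\begin{lemma}\label{types}
A hyperproperty that depends only on $\tp_K(T)$ belongs to $\B$ if the types are first-order, and to $\Breg$ if they are monadic.
\end{lemma}
\begin{proof}
For a type $\tau$, the language $L_\tau=\{t\mid\tp_K(t)=\tau\}$ is stutter invariant by (E1) and (E3). A position of $h_K(t)$ is a position of $t$ together with one of $N_K$ offsets. So the sentence defining $\tau$ can be rewritten as a first-order, respectively monadic second-order, definition of $L_\tau$. In the first case $L_\tau$ is definable in LTL \cite{Kamp,GPSS}, and therefore in $X$-free LTL \cite{PW}. In the second case it is $\omega$-regular by B\"uchi's theorem \cite{Thomas}. There are finitely many types, and $\tau\notin\tp_K(T)$ if and only if $T\subseteq\Sigma^\omega\setminus L_\tau$. \qed
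\end{proof}

\subsection{Synchronous Semantics}

We first cut equivalent traces into equivalent finite pieces. This is a standard consequence of Ramsey's theorem (cf.\ \cite{PP}).

\begin{lemma}\label{factor}
Let $k\geq2$ and let $w\equiv_{k+4}w'$ be traces. There are $\equiv_k$-classes $s,e$ of $\Sigma^+$, with $se=s$ and $ee=e$, such that each of $w$ and $w'$ is a concatenation of a word from $s$ and infinitely many words from $e$.
\end{lemma}
\begin{proof}
Ramsey's theorem provides such $s$ and $e$ for $w$. Then $w$ satisfies
\[
\exists x\,\bigl([0,x)\in s\wedge\forall z\,\exists y\,(z<y\wedge[x,y)\in e\wedge\exists y'\,[y,y')\in e)\bigr).
\]
By (E2) this is a sentence of rank $k+4$, so $w'$ satisfies it too. Choose witnesses $x<y_0<y_0'<y_1<y_1'<\cdots$ in $w'$, and let $f_n$ be the class of $w'[y_n,y_{n+1})$. Both $w'[x,y_n)$ and $w'[x,y_{n+1})$ lie in $e$, so $ef_n=e$. The word $w'[y_n,y_{n+1})$ has a prefix in $e$ and $ee=e$, so $ef_n=f_n$. Hence $f_n=e$. Finally, $w'[0,y_0)$ lies in $se=s$. \qed
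\end{proof}

Now we divide time into slots. In each slot a trace either runs through the word assigned to that slot or waits. Let $\bar v=(v_j)_{j\in\N}$ be a sequence in $\Sigma^+$ and let $J\subseteq\N$ be infinite. Define $\bar v[J]=w_0w_1\cdots$ by
\[
w_j=\begin{cases}v_j&\text{if }j\in J,\\ a^{|v_j|}&\text{if }j\notin J.\end{cases}
\]
Here the \emph{waiting letter} $a$ is the last letter of $v_{j'}$, where $j'$ is the greatest element of $J$ below $j$. If there is no such element, then $a$ is the first letter of $v_{\min J}$. Waiting only repeats an adjacent letter finitely often, so
\begin{equation}\label{row}
\bar v[J]\approx v_{j_0}v_{j_1}\cdots,\qquad\text{where }J=\{j_0<j_1<\cdots\}.
\end{equation}
For a non-empty family $\J$ of infinite subsets of $\N$ let $\bar v[\J]=\{\bar v[J]\mid J\in\J\}$.

\begin{lemma}\label{slots}
Let $k\geq2$ and $v_j\equiv_k v_j'$ for all $j$. Then $\bar v[\J]$ and $\bar v'[\J]$ satisfy the same sentences of rank at most $k$ of $\Sy$. For the monadic version of $\equiv_k$, the same holds with $\Sym$.
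\end{lemma}
\begin{proof}
Write the two teams as words $c,c'$ over the alphabet $\Sigma^{\J}$, by putting $c(x)(J)=\bar v[J](x)$ and $c'(x)(J)=\bar v'[J](x)$. Define $g_j\colon\Sigma\to\Sigma^{\J}$ by letting $g_j(a)(J)$ be $a$ if $j\in J$, and the waiting letter of $J$ in slot $j$ otherwise. Since $k\geq2$, the words $v_j$ and $v_j'$ have the same first letter and the same last letter. So $\bar v$ and $\bar v'$ give rise to the same maps $g_j$, and by (E1)
\[
c=g_0(v_0)g_1(v_1)\cdots\ \equiv_k\ g_0(v_0')g_1(v_1')\cdots=c'.
\]
In particular, the same letters occur in $c$ and $c'$. Therefore $\bar v[J_1]=\bar v[J_2]$ if and only if $\bar v'[J_1]=\bar v'[J_2]$, and $\beta\colon\bar v[J]\mapsto\bar v'[J]$ is a bijection between the teams.

Consider two assignments, one for each team. Suppose that their trace and relation variables correspond under $\beta$. Suppose also that their remaining variables form a position of the game on $c,c'$ from which Duplicator wins $r$ more rounds. We show by induction on formulas that the assignments agree on all formulas of rank at most $r$. The atoms $p(\pi,x)$ agree because corresponding positions carry the same letter of $\Sigma^{\J}$. The other atoms and the connectives are immediate. A witness for a trace or relation quantifier is transferred by $\beta$ or $\beta^{-1}$, which uses no round. Any other witness is transferred by one round of the game. \qed
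\end{proof}

\begin{theorem}\label{sync}
Every sentence of $\Syp$ has the retiming property for first-order types, and every sentence of $\Sym$ has it for monadic types. A suitable level can be computed from the sentence.
\end{theorem}
\begin{proof}
Let $\varphi$ first be a sentence of $\Sy$ or $\Sym$ of rank at most $k$, where $k\geq2$. Put $K=k+4$ and assume $\tp_K(T)=\tp_K(T')$. There are countably many pairs of $\equiv_k$-equivalent words in $\Sigma^+$. Fix a sequence $(v_j,v_j')_{j\in\N}$ of such pairs in which each of them occurs infinitely often.

Let $t\in T$ and $t'\in T'$ have the same type. By Lemma \ref{factor} we can write $h_K(t)=u_0u_1\cdots$ and $h_K(t')=u_0'u_1'\cdots$ with $u_n\equiv_k u_n'$. Choose $j_0<j_1<\cdots$ such that $(v_{j_n},v'_{j_n})=(u_n,u_n')$, and let $J_{t,t'}=\{j_0,j_1,\ldots\}$. By \eqref{row},
\[
\bar v[J_{t,t'}]\approx t\qquad\text{and}\qquad\bar v'[J_{t,t'}]\approx t'.
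\]
Let $\J$ be the family of all these sets. Every trace of $T$ or $T'$ has a partner of the same type in the other team. Hence $S=\bar v[\J]\approx T$ and $S'=\bar v'[\J]\approx T'$. These teams have at most $|T\times T'|$ elements, and they agree on $\varphi$ by Lemma \ref{slots}.

If $\varphi$ is a sentence of $\Syp$, apply this construction to the sentence $\varphi^\flat$ of Lemma \ref{addition}, and then pass from $S,S'$ to $S^R,(S')^R$. \qed
\end{proof}

One simple choice of slots will be needed later. Given pairs $(u_1,w_1),\ldots,(u_r,w_r)$ of words in $\Sigma^+$, let
\[
\bar v=(u_1,\ldots,u_r,w_1,\ldots,w_r,w_1,\ldots,w_r,\ldots)
\]
and let $\J$ consist of the residue classes modulo $r$. We call $\bar v[\J]$ the \emph{round-robin team} of these pairs. Its traces are ultimately periodic, and it is stutter equivalent to $\{u_iw_i^\omega\mid 1\leq i\leq r\}$.

\subsection{Asynchronous Semantics}

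Under the asynchronous semantics we play a separate game on each trace. The difficulty is that teams are sets, so two traces merge when they reach a common suffix. We choose the timing so that the same mergers occur in both teams.

\begin{theorem}\label{async}
A formula of $\TLa$ with at most $d$ nested temporal operators has the retiming property at level $2d+3$ for first-order types.
\end{theorem}
\begin{proof}
Put $k=2d+2$ and $K=k+1$, and assume $\tp_K(T)=\tp_K(T')$. Call a trace \emph{short} if it has at most two blocks. For a trace $s$, let $\hat s$ be the word whose $n$th letter is the entire suffix $s[n,\infty)$ if this suffix is short, and is $s(n)$ otherwise.

Let $I$ be the set of pairs of stutter classes $([t],[t'])$, where $t\in T$ and $t'\in T'$ have the same type. For each $i\in I$ we choose representatives $s_i,s_i'$ of its two classes such that
\begin{enumerate}
\item[(a)] $\hat s_i\equiv_k\hat s_i'$;
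\item[(b)] for $i\neq j$, every common suffix of $s_i$ and $s_j$ is short, and so is every common suffix of $s_i'$ and $s_j'$.
\end{enumerate}
All finite blocks are given length at least $2^K$. By (E1) and (E3), any such choice gives $s_i\equiv_K h_K(t)\equiv_K h_K(t')\equiv_K s_i'$. The three cases below, together with the letters named in them, are described by sentences of rank two. So $s_i$ and $s_i'$ fall under the same case.
\begin{itemize}
\item Both traces are $b^\omega$. Then there is nothing to choose, and all suffixes are short.
\item Both have infinitely many blocks, and hence no short suffixes. There are at most continuum many such $i$, so we can assign to them infinite sets $A_i$ of numbers $\geq2^K$ with pairwise finite intersections. Let the block lengths of $s_i$ and of $s_i'$ enumerate $A_i$ in increasing order. Then every suffix determines $i$.
\item Both end in $ab^\omega$ with $a\neq b$. There are countably many such $i$. Assign to them distinct numbers $n_i\geq2^K$, and take $s_i=wa^{n_i}b^\omega$ and $s_i'=w'a^{n_i}b^\omega$, where $w,w'$ do not end in $a$. The suffixes that are not short are those starting in $w$ or $w'$. Each of them determines $n_i$, and hence $i$. The last position of $w$ is defined by a formula of rank two. So for each sentence $\chi$ of rank $k$, the statement that $w$ is non-empty and satisfies $\chi$ has rank $k+1$. Thus $w\equiv_k w'$. Since $\hat s_i=wz$ and $\hat s_i'=w'z$ for the same word $z$, we obtain (a).
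\end{itemize}
Put $S=\{s_i\mid i\in I\}\approx T$ and $S'=\{s_i'\mid i\in I\}\approx T'$.

Let $J\subseteq I$ and $n,n'\colon J\to\N$. Call $(J,n,n')$ \emph{$r$-good} if, for every $i\in J$, Duplicator wins $r$ more rounds on $\hat s_i,\hat s_i'$ from the position $(n(i),n'(i))$. The triple describes the teams
\[
V=\{s_i[n(i),\infty)\mid i\in J\},\qquad V'=\{s_i'[n'(i),\infty)\mid i\in J\}.
\]
Suppose that in a good triple two indices give the same element of $V$. By (b) this element is short. It is therefore recorded in the current letters of the two games, and both indices give that same trace in $V'$. The converse holds by symmetry. So we can always shrink $J$, without changing $V$ or $V'$, until both enumerations are injective.

We show by induction on formulas that if the triple is $2r$-good, then $V$ and $V'$ agree on all formulas with at most $r$ nested temporal operators. Assume that the enumerations are injective, and identify both teams with $J$. Literals, $\wedge$ and $\bn$ are immediate, and for $\vee$ we split $J$. For $X$, Duplicator must answer $n(i)+1$ by $n'(i)+1$, since a further round remains. So $(J,n+1,n'+1)$ is $(2r-1)$-good.

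Suppose that $f\colon J\to\N$ witnesses $V\models\varphi\,U\psi$. Let Spoiler play $n(i)+f(i)$ in the $i$th game, and write the answer as $n'(i)+f'(i)$. Then $f'\geq0$, and $f$ and $f'$ vanish at the same indices. By induction $V'[f',\infty)\models\psi$. Now take any $g'<f'$ on $V'_{f'}$. Let Spoiler play $n'(i)+g'(i)$ for the indices concerned, and write the answers as $n(i)+g(i)$. Since order is preserved, $0\leq g<f$ on $V_f$. Hence $V_f[g,\infty)\models\varphi$. As $2r-2$ rounds remain, induction gives $V'_{f'}[g',\infty)\models\varphi$. Thus $V'\models\varphi\,U\psi$, and the other direction is symmetric.

By (a), Duplicator answers the first position by the first position and then wins $k-1$ more rounds. So $(I,0,0)$ is $2d$-good, and $S$ and $S'$ agree on the given formula. \qed
\end{proof}

\section{The Stutter-Invariant Fragments}

We can now prove the main result.

\begin{theorem}\label{main}
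Let $H$ be a hyperproperty over a finite set of propositions.
\begin{enumerate}
\item Let $\mathcal L$ be any of $\TLs$, $\TLa$, HyperLTL, $\FOE$, closed-world $\mathrm{Hyper}^2\mathrm{LTL}$, $\mathrm{HyperLTL}_C$, $\Sy$ and $\Syp$. Then $H$ is stutter invariant and definable in $\mathcal L$ if and only if $H\in\B$.
\item Let $\mathcal L$ be HyperQPTL or $\Sym$. Then $H$ is stutter invariant and definable in $\mathcal L$ if and only if $H\in\Breg$.
\end{enumerate}
Both statements remain true when invariance and definability are restricted to finite teams, to countable teams, or to any class of teams closed under $\approx$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a stutter-invariant formula of $\mathcal L$. By Proposition \ref{embed} and Theorems \ref{sync} and \ref{async}, it has the retiming property at some level $K$. If $\tp_K(T)=\tp_K(T')$, the retimed teams give
\[
T\models\varphi\Leftrightarrow S\models\varphi\Leftrightarrow S'\models\varphi\Leftrightarrow T'\models\varphi .
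\]
So Lemma \ref{types} applies. In the restricted versions, $S$ and $S'$ belong to the class under consideration whenever $T$ and $T'$ do, by the bound on their cardinality or by closure under $\approx$.

Conversely, the members of $\B$ and $\Breg$ are stutter invariant. Those of $\B$ are definable in HyperLTL, which is closed under Boolean operations on non-empty teams, and hence in the logics containing it. Those of $\Breg$ are definable in HyperQPTL, where quantified propositions can describe a run of a B\"uchi automaton. For the team logics, the formula
\[
\sigma=\bn(p\wedge\neg p)\wedge G\bigwedge_{q\in\AP}\bn(\bn q\wedge\bn\neg q)
\]
defines the singleton teams under either semantics. Hence $\top\vee(\sigma\wedge\alpha)$ says that some trace satisfies the LTL formula $\alpha$. Boolean combinations of such formulas define all of $\B$. \qed
\end{proof}

An observer can be modelled by the relation of indistinguishability that it induces on traces. The next corollary shows that these logics can express secrecy against a timing-insensitive observer only if that observer extracts a bounded number of bits from an entire trace.

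\begin{corollary}
Let $\simeq$ be an equivalence relation on traces that contains $\approx$. If the hyperproperty ``all traces are $\simeq$-equivalent'' is definable in a logic of Theorem \ref{main}, then $\simeq$ has finitely many classes. When $\simeq$ is $\approx$, the hyperproperty is undefinable in these logics even over finite Kripke structures.
\end{corollary}
\begin{proof}
Let a defining formula have the retiming property at level $K$, and let $\tp_K(t)=\tp_K(t')$. There are teams $S\approx\{t\}$ and $S'\approx\{t,t'\}$, with at most two elements each, that agree on the formula. Since $S$ has the property, so does $S'$, and $t\simeq t'$. This proves the first claim.

Two of the pairwise inequivalent traces $(\emptyset\{p\})^n\emptyset^\omega$, $n\geq1$, have the same type. For these, $S$ and $S'$ consist of eventually constant traces with first letter $\emptyset$, so they are generated by finite Kripke structures. \qed
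\end{proof}

In Asynchronous HyperLTL the trace quantifiers are followed by $\mathsf E\psi$ or by its dual $\mathsf A\psi$. We use the semantics with fair trajectories \cite{AHLTL,BPS22}. For $X$-free $\psi$, the formula $\mathsf E\psi$ then says that $\psi$ holds for some tuple of expansions of the quantified traces, where an expansion repeats each letter a positive finite number of times. (A trajectory has to move some trace in every step, but an $X$-free $\psi$ does not notice idle steps.)

\begin{corollary}
Let $\mathcal L$ be a logic from Theorem \ref{main}(1). The hyperproperties definable both in $\mathcal L$ and in $X$-free Asynchronous HyperLTL with fair trajectories are exactly those of $\B$.
\end{corollary}
\begin{proof}
Suppose that expansions $s_1,\ldots,s_n$ of $t_1,\ldots,t_n$ satisfy an $X$-free formula $\psi$, and let $t_i'\approx t_i$. Repeat each letter of the word $(s_1,\ldots,s_n)$ over $\Sigma^n$ so often that every block of the $i$th component becomes at least as long as the corresponding block of $t_i'$. This preserves $\psi$ and gives expansions of $t_1',\ldots,t_n'$. By induction on the quantifier prefix, $X$-free sentences are therefore stutter invariant, and Theorem \ref{main} gives one inclusion.

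For the other, write a member of $\B$ in prenex form. Its matrix is a Boolean combination of $X$-free formulas about single traces, so prefixing the matrix by $\mathsf E$ does not change its meaning. \qed
\end{proof}

\section{Complexity of the Stutter-Invariant Fragments}

Model checking asks whether $\traces(\Kr)\models\varphi$, and satisfiability asks whether some non-empty team satisfies $\varphi$. The set $\AP$ is now part of the input. We treat stutter invariance as a promise: algorithms need to be correct only on invariant formulas, and reductions must produce invariant formulas.

The promise itself is undecidable. For a fresh proposition $q$, a HyperLTL sentence $\varphi$ is unsatisfiable if and only if $\varphi\wedge\forall\pi\,(q_\pi\wedge X\neg q_\pi)$ is stutter invariant. Still, $\B$ provides an effective syntax for the invariant properties, and the translation into it is computable.

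\begin{theorem}
From a stutter-invariant formula of any logic in Theorem \ref{main} one can compute an equivalent description in $\B$, respectively $\Breg$. Model checking and satisfiability are decidable for such formulas, and every satisfiable one has a finite model.
\end{theorem}
\begin{proof}
The level $K$, the languages $L_\tau$ of Lemma \ref{types}, and an ultimately periodic member of each non-empty $L_\tau$ can be computed. To find the sets of types on which $\varphi$ holds, it thus suffices to evaluate $\varphi$ on finite teams of ultimately periodic traces.

On such a team, the trace and relation quantifiers of $\Sym$ become finite conjunctions and disjunctions, and B\"uchi's decision procedure applies. An invariant sentence $\varphi$ of $\Syp$ is equivalent to $\varphi^\flat$, so this case is covered as well. For $\TLa$ only finitely many teams of suffixes occur. Moreover, in the clause for $U$ we may assume $f(uw^\omega)<|u|+2|w|$: lowering a larger value by $|w|$ changes neither the suffix reached nor the set of earlier suffixes.

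The remaining claims follow because each statement $\traces(\Kr)\subseteq L$ is decidable, and each non-empty set of types is realized by a finite team. \qed
\end{proof}

For HyperLTL we obtain the exact complexity. The point is that the relevant types of traces can be computed from the quantifier-free part of the sentence, so quantifier alternation does not increase their number.

\begin{theorem}\label{complexity}
For stutter-invariant HyperLTL sentences, model checking is EXPSPACE-complete and satisfiability is 2NEXPTIME-complete.
\end{theorem}
\begin{proof}
The lower bounds are proved in the appendix. For the upper bounds, let $\varphi=Q_1\pi_1\ldots Q_n\pi_n\,\psi$ be stutter invariant, and let $h$ repeat each letter $|\psi|+1$ times. An LTL formula with at most $d$ nested operators $X$ does not distinguish stutter equivalent words all of whose blocks are longer than $d$ \cite{KuS}. Hence
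\[
L=\{w\in(\Sigma^n)^\omega\mid h(w)\models\psi\}
\]
is a stutter-invariant language over $\Sigma^n$. Since $h(T)\approx T$, we may replace the matrix of $\varphi$ by the condition $(\pi_1,\ldots,\pi_n)\in L$. A B\"uchi automaton $\mathcal A$ for $L$ is obtained in exponential time from the usual automaton for $\psi$, by composing $|\psi|+1$ transitions and remembering whether an accepting state was seen.

A \emph{context} is a map $g\colon\Sigma\to\Sigma^n$ each coordinate of which is the identity or a constant. There are exponentially many contexts. For $u\in\Sigma^+$, let $\eta(u)$ record the first and the last letter of $u$. For every context $g$ and all states $q,q'$, let it also record whether $\mathcal A$ has a run from $q$ to $q'$ on $g(u)$, and whether it has such a run through an accepting state. Then $\eta$ is a morphism onto a finite semigroup whose elements have exponential size and can be multiplied in exponential time.

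By a \emph{pair} we mean elements $(s,e)$ of this semigroup with $se=s$ and $ee=e$. The pair \emph{occurs} in a trace if the trace can be written as $u_0u_1\cdots$ with $\eta(u_0)=s$ and $\eta(u_i)=e$ for $i\geq1$. By Ramsey's theorem, some pair occurs in every trace. For a non-empty set $P$ of pairs $(s_i,e_i)$, listed in lexicographic order, choose words with $\eta(u_i)=s_i$ and $\eta(w_i)=e_i$. Let $T_P$ be the round-robin team of the $(u_i,w_i)$.

\emph{Claim 1. If $P$ is the set of pairs occurring in traces of $T$, then $T\models\varphi\Leftrightarrow T_P\models\varphi$.}

Repeat the construction of Theorem \ref{sync} for $T$ and $T'=\{u_iw_i^\omega\mid i\leq|P|\}$, with equality of $\eta$-images in place of $\equiv_k$. Match $t$ with $u_iw_i^\omega$ whenever $(s_i,e_i)$ occurs in $t$. This gives $\bar v[\J]\approx T$ and $\bar v'[\J]\approx T'\approx T_P$, where $\eta(v_j)=\eta(v_j')$ for all $j$. For any $J_1,\ldots,J_n\in\J$, the two corresponding tuples of traces have the forms $g_0(v_0)g_1(v_1)\cdots$ and $g_0(v_0')g_1(v_1')\cdots$ with the same contexts $g_j$. So $\mathcal A$ accepts both or neither. The two teams therefore agree on $\varphi$, and invariance gives the claim.

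\emph{Claim 2. Whether an $n$-tuple of traces of $T_P$ belongs to $L$ can be decided in exponential time from the $n$ corresponding pairs alone.}

A slot in which all $n$ traces wait only repeats an adjacent letter of $\Sigma^n$. As $L$ is stutter invariant, all such slots can be deleted. What remains is a word $xy^\omega$, where $x$ is a product of at most $n$ words $g(u_i)$ and $y$ is a product of at most $n$ words $g(w_i)$. Here we use that $u_i$ and $w_i$ end in the same letter, because $s_ie_i=s_i$. The contexts involved are determined by the order of the pairs and by the first and last letters recorded in them. Thus the pairs determine the behaviour of $\mathcal A$ on $x$ and $y$, and acceptance of $xy^\omega$ is a reachability question about its states. This proves the claim.

For model checking, evaluate $\varphi$ on $T_P$ by letting the $n$ quantifiers run through the pairs that occur in traces of $\Kr$. By the pigeonhole principle, a pair $(s,e)$ occurs if and only if some state is reached by a path whose label has image $s$ and lies on a cycle whose label has image $e$. Labels here omit the final state. The path and the cycle can be guessed step by step in exponential space, and Savitch's theorem removes the nondeterminism. Only $n$ pairs are stored at a time, so the whole procedure uses exponential space.

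For satisfiability, generate the semigroup in doubly exponential time, guess a non-empty set $P$ of pairs, and evaluate $\varphi$ on $T_P$ by inspecting all $|P|^n$ tuples. By Claim 1 this succeeds if and only if $\varphi$ has a model. \qed
\end{proof}

\section{Limits of the Characterization}

We first consider stronger logics. Let $\mathrm{MSO}[<,E]$ be the extension of $\FOE$ by quantifiers over subsets of $T\times\N$.

\begin{proposition}
Each of the following logics defines a stutter-invariant hyperproperty outside $\Breg$: the extension of $\Syp$ by multiplication, the extension of $\Sym$ by addition, and $\mathrm{MSO}[<,E]$.
\end{proposition}
\begin{proof}
With addition and multiplication one can code finite sequences and say that the $n$th block of $\pi$ begins at $x$. This allows one to say that all traces are stutter equivalent. That property is not in $\Breg$, since finitely many languages cannot separate all stutter classes. Multiplication is definable from addition with set quantifiers, so the second logic expresses the property too.

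In $\mathrm{MSO}[<,E]$ one can quantify a set of the form $\{(t_n,n)\mid n\in\N\}$ with pairwise distinct traces $t_n$. Given such a set, each $Y\subseteq T\times\N$ codes the binary relation $\{(n,m)\mid(t_n,m)\in Y\}$, and every binary relation on $\N$ has a code. Two traces are stutter equivalent if and only if there is a letter-preserving order isomorphism between the first positions of their blocks. So we can say that the $t_n$ are pairwise inequivalent, and thereby that $T$ meets infinitely many stutter classes. However, every non-empty member of $\Breg$ contains a finite team. \qed
\end{proof}

Next we weaken the hypothesis. The teams built in Theorem \ref{sync} need not come from finite Kripke structures, even when $T$ and $T'$ do. Call a sentence \emph{finite-state invariant} if it has the same truth value on any two stutter equivalent teams that are both generated by finite Kripke structures.

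\begin{theorem}
\begin{enumerate}
\item Every finite-state invariant Boolean combination of alternation-free HyperLTL sentences is equivalent to a member of $\B$ over finite Kripke structures.
\item There is a finite-state invariant HyperLTL sentence with prefix $\forall\exists$ and two propositions that is equivalent to no member of $\Breg$ over finite Kripke structures.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $\varphi$ be such a sentence. Let $\mathcal U$ be the class of finite non-empty teams of ultimately periodic traces with a common first letter. Each of them is generated by a finite Kripke structure.

An ultimately periodic word has finitely many suffixes. In a factorization given by Lemma \ref{factor}, two of the cuts therefore have the same suffix, and the word can be written as $uw^\omega$ with $u\in s$ and $w\in e$. So for $T,T'\in\mathcal U$ we can use round-robin teams in the proof of Theorem \ref{sync}, and then $S,S'\in\mathcal U$. As in Theorem \ref{main}, it follows that $\varphi$ agrees on $\mathcal U$ with some $\theta\in\B$.

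Both $\varphi$ and $\theta$ are Boolean combinations of finitely many existential HyperLTL sentences. Given $\Kr$, each of these sentences that holds in $\traces(\Kr)$ has ultimately periodic witnesses, since its witnesses form a non-empty $\omega$-regular language. Collect one tuple of witnesses for each, and add any ultimately periodic trace of $\Kr$. The resulting subteam lies in $\mathcal U$ and agrees with $\traces(\Kr)$ on all the existential sentences concerned. Hence $\varphi$ and $\theta$ agree on $\traces(\Kr)$.

For the second claim, consider
\[
\forall\pi\,\exists\rho\,\Bigl(GFp_\pi\wedge GF\neg p_\pi\wedge\bigl(Fq_\pi\rightarrow\neg q_\rho\,U\,(q_\pi\wedge\neg q_\rho\wedge Fq_\rho)\bigr)\Bigr).
\]
It says that $p$ changes infinitely often on every trace, and that the set of positions at which a trace has its first $q$ is empty or unbounded. The first condition is stutter invariant. If it holds in $\traces(\Kr)$, then no block is longer than the number of states, as otherwise a reachable cycle would have a constant label. So the positions of the first $q$ are unbounded if and only if the numbers of blocks before the first $q$ are unbounded. Thus the sentence is finite-state invariant.

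Let $w=\{p\}\emptyset$ and $T_m=\{w^\omega\}\cup\{w^n\{q\}w^\omega\mid1\leq n\leq m\}$ for $m\geq 1$. These teams and their union $T$ are generated by finite Kripke structures. The sentence holds in $T$ and in none of the $T_m$. On the other hand, every member of $\Breg$ has the same truth value on $T$ and $T_m$ for all large $m$. \qed
\end{proof}

\section{Conclusion and Future Work}

On stutter-invariant hyperproperties, the two versions of TeamLTL with negation and a range of other hyperlogics all reduce to Boolean combinations of $X$-free LTL properties. This makes their stutter-invariant fragments decidable under the promise of invariance, and elementary in the case of HyperLTL. We leave the following problems open.
\begin{itemize}
\item Which properties are defined by the finite-state invariant sentences of full HyperLTL? They include some boundedness properties, and we have no characterization beyond the alternation-free case.
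\item Does Theorem \ref{main} hold for the team logic in which synchronous and asynchronous operators may be nested inside each other?
\item For which relations on time points, besides order and addition, does the retiming property hold?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Crane}
Barrington, D.A.M., Immerman, N., Lautemann, C., Schweikardt, N., Th\'erien, D.: First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. J. Comput. Syst. Sci. \textbf{70}(2), 101--127 (2005)

\bibitem{Flavors}
Bartocci, E., Ferr\`ere, T., Henzinger, T.A., Ni\v{c}kovi\'c, D., Oliveira da Costa, A.: Flavors of sequential information flow. In: VMCAI 2022 (2022)

\bibitem{AHLTL}
Baumeister, J., Coenen, N., Bonakdarpour, B., Finkbeiner, B., S\'anchez, C.: A temporal logic for asynchronous hyperproperties. In: CAV 2021 (2021)

\bibitem{SOH}
Beutner, R., Finkbeiner, B., Frenkel, H., Metzger, N.: Second-order hyperproperties. In: CAV 2023 (2023)

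\bibitem{BPS21}
Bozzelli, L., Peron, A., S\'anchez, C.: Asynchronous extensions of HyperLTL. In: LICS 2021 (2021)

\bibitem{BPS22}
Bozzelli, L., Peron, A., S\'anchez, C.: Expressiveness and decidability of temporal logics for asynchronous hyperproperties. In: CONCUR 2022 (2022)

\bibitem{HyperLTL}
Clarkson, M.R., Finkbeiner, B., Koleini, M., Micinski, K.K., Rabe, M.N., S\'anchez, C.: Temporal logics for hyperproperties. In: POST 2014, pp. 265--284 (2014)

\bibitem{CS}
Clarkson, M.R., Schneider, F.B.: Hyperproperties. J. Comput. Secur. \textbf{18}(6), 1157--1210 (2010)

\bibitem{Hierarchy}
Coenen, N., Finkbeiner, B., Hahn, C., Hofmann, J.: The hierarchy of hyperlogics. In: LICS 2019 (2019)

\bibitem{Cooper}
Cooper, D.C.: Theorem proving in arithmetic without multiplication. Machine Intelligence \textbf{7}, 91--99 (1972)

\bibitem{DR}
Diekert, V., Rozenberg, G. (eds.): The Book of Traces. World Scientific (1995)

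\bibitem{Tilings}
van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory, pp. 331--363. Marcel Dekker (1997)

\bibitem{FZ}
Finkbeiner, B., Zimmermann, M.: The first-order logic of hyperproperties. In: STACS 2017 (2017)

\bibitem{FKTZ}
Fortin, M., Kuijer, L.B., Totzke, P., Zimmermann, M.: HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL* satisfiability is $\Sigma^2_1$-complete. In: MFCS 2021 (2021)

\bibitem{FRZ}
Frenkel, H., Regaud, G., Zimmermann, M.: The complexity of second-order HyperLTL. arXiv:2311.15675

\bibitem{GPSS}
Gabbay, D., Pnueli, A., Shelah, S., Stavi, J.: On the temporal analysis of fairness. In: POPL 1980, pp. 163--173 (1980)

\bibitem{Kamp}
Kamp, H.: Tense Logic and the Theory of Linear Order. Ph.D. thesis, University of California, Los Angeles (1968)

\bibitem{KS}
Kontinen, J., Sandstr\"om, M.: On the expressive power of TeamLTL and first-order team logic over hyperproperties. In: WoLLIC 2021 (2021). arXiv:2110.11109

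\bibitem{KSV23}
Kontinen, J., Sandstr\"om, M., Virtema, J.: Set semantics for asynchronous TeamLTL: Expressivity and complexity. In: MFCS 2023 (2023). arXiv:2304.10915

\bibitem{KSV24}
Kontinen, J., Sandstr\"om, M., Virtema, J.: A remark on the expressivity of asynchronous TeamLTL and HyperLTL. In: FoIKS 2024 (2024). arXiv:2406.04833

\bibitem{KMVZ}
Krebs, A., Meier, A., Virtema, J., Zimmermann, M.: Team semantics for the specification and verification of hyperproperties. In: MFCS 2018 (2018)

\bibitem{KuS}
Ku\v{c}era, A., Strej\v{c}ek, J.: The stuttering principle revisited. Acta Informatica \textbf{41}, 415--434 (2005)

\bibitem{Lamport}
Lamport, L.: What good is temporal logic? In: IFIP Congress 1983, pp. 657--668 (1983)

\bibitem{Lueck}
L\"uck, M.: On the complexity of linear temporal logic with team semantics. Theor. Comput. Sci. \textbf{837}, 1--25 (2020)

\bibitem{Lynch}
Lynch, J.F.: On sets of relations definable by addition. J. Symb. Log. \textbf{47}(3), 659--668 (1982)

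\bibitem{MZ}
Mascle, C., Zimmermann, M.: The keys to decidable HyperLTL satisfiability: Small models or very simple formulas. In: CSL 2020 (2020)

\bibitem{PW}
Peled, D., Wilke, T.: Stutter-invariant temporal properties are expressible without the next-time operator. Inf. Process. Lett. \textbf{63}(5), 243--246 (1997)

\bibitem{PP}
Perrin, D., Pin, J.-\'E.: Infinite Words. Elsevier (2004)

\bibitem{Rabe}
Rabe, M.N.: A Temporal Logic Approach to Information-Flow Control. Ph.D. thesis, Saarland University (2016)

\bibitem{RZ}
Regaud, G., Zimmermann, M.: The complexity of asynchronous HyperLTL. arXiv:2606.06091 (2026)

\bibitem{Schweikardt}
Schweikardt, N.: An Ehrenfeucht--Fra\"iss\'e game approach to collapse results in database theory. Inf. Comput. \textbf{205}(3), 311--379 (2007)

\bibitem{Thomas}
Thomas, W.: Languages, automata, and logic. In: Handbook of Formal Languages, vol.~3, pp. 389--455. Springer (1997)

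\bibitem{ZM}
Zdancewic, S., Myers, A.C.: Observational determinism for concurrent program security. In: CSFW 2003, pp. 29--43 (2003)

\end{thebibliography}

\section*{Appendix}
\subsubsection{Proofs}

\begin{proof}[of Lemma \ref{addition}]
We first restrict the time quantifiers to numbers with short expansions in base $R$, using test points as in Cooper's quantifier elimination \cite{Cooper}. We then represent these numbers by their exponents. Let $\varphi$ have rank $k$, and assume that no variable is quantified twice. Until the last step, $R\geq2$ is arbitrary.

\emph{Step 1: test points.} An \emph{$m$-form} in the variables $\bar x$ is an expression
\[
\sum_i\lambda_ix_i+\sum_{n\geq0}\mu_nR^n
\]
with integer coefficients such that $\sum_i|\lambda_i|+\sum_n|\mu_n|\leq m$. For tuples of natural numbers, write $\bar a\asymp_m\bar b$ if $a_i\equiv b_i\pmod{m!}$ for all $i$, and every $m$-form has the same sign (negative, zero or positive) at $\bar a$ and at $\bar b$. Put
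\[
m_0=3,\qquad d_j=m_j!,\qquad m_{j+1}=2d_jm_j+d_j^2 .
\]
We claim the following.
\begin{quote}
$(*)$ If $\bar a\asymp_{m_{j+1}}\bar b$ and $a\in\N$, then $\bar aa\asymp_{m_j}\bar bb$ for some $b\in\N$ such that $d_jb$ is the value at $\bar b$ of an $m_{j+1}$-form.
\end{quote}
Write $m=m_j$ and $d=d_j$. Among the $dm$-forms whose value at $\bar a$ is at most $da$, choose $\ell_0$ with the greatest value. This is possible since the values are integers and the zero form qualifies. If $\ell_0(\bar a)=da$, let $r=0$. Otherwise choose $r\in\{1,\ldots,d^2\}$ with $\ell_0(\bar a)+r\equiv da\pmod{d^2}$, so that $\ell_0(\bar a)<\ell_0(\bar a)+r\leq da$.

In both cases, by the choice of $\ell_0$, the numbers $da-\ell(\bar a)$ and $\ell_0(\bar a)+r-\ell(\bar a)$ have the same sign for every $dm$-form $\ell$. Put $b=(\ell_0(\bar b)+r)/d$. Since $\ell_0+r-\ell$ is an $m_{j+1}$-form, $da-\ell(\bar a)$ and $db-\ell(\bar b)$ have the same sign. Taking $\ell=0$ gives $b\geq0$. Since $d^2$ divides $m_{j+1}!$, we have $db\equiv da\pmod{d^2}$. So $b$ is an integer congruent to $a$ modulo $d$.

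An $m$-form in which the new variable $x$ has a coefficient $\lambda\neq0$ becomes $dx-\ell$, for some $dm$-form $\ell$, when multiplied by the integer $d/\lambda$. It therefore has the same sign at $\bar aa$ and $\bar bb$. Forms without $x$ are covered by the hypothesis. This proves $(*)$.

\emph{Step 2: restricting the quantifiers.} Fix an interpretation of the trace and relation variables in $T^R$. Tuples related by $\asymp_3$ satisfy the same atoms, because the truth of $p(\pi,x)$ depends only on the signs of the forms $x-R^n$. By $(*)$ and induction on formulas, tuples related by $\asymp_{m_j}$ satisfy the same formulas of rank at most $j$, under every such interpretation. Now apply $(*)$ with $\bar b=\bar a$. If $\psi$ has rank at most $j$ and $\exists x\,\psi(\bar a,x)$ holds, then there is a witness $\ell(\bar a)/d_j$ for some $m_{j+1}$-form $\ell$.

Put $D_0=M_0=1$, and for $1\leq i\leq k$ let $D_i=D_{i-1}d_{k-i}$ and $M_i=M_{i-1}m_{k-i+1}$. Let $W_i$ be the set of natural numbers of the form
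\begin{equation}\label{code}
\frac1{D_i}\sum_{l=1}^{M_i}\varepsilon_lR^{y_l},\qquad\varepsilon_l\in\{-1,0,1\},\ y_l\in\N .
\end{equation}
Since $d_j\leq m_{j+1}$, we have $D_i\leq M_i$ and $W_{i-1}\subseteq W_i$. If the entries of $\bar a$ lie in $W_{i-1}$ and $j=k-i$, the witness just described lies in $W_i$. The same applies to counterexamples to universal formulas. So the truth of $\varphi$ in $T^R$ is unchanged when every time quantifier at nesting depth $i$ is restricted to $W_i$.

\emph{Step 3: passing to exponents.} The numbers $D_i$ and $M_i$ do not depend on $R$, so we may take $R=4M_kD_k$. Replace each restricted quantifier by a finite disjunction or conjunction over the coefficients $\bar\varepsilon$, followed by quantifiers over $\bar y$, guarded by the condition that \eqref{code} is a natural number.

Consider a sum of powers of $R$ with fixed integer coefficients of total absolute value at most $3M_k$. Once equal powers are collected, its sign is that of the leading non-zero coefficient, because $R>3M_k$. So the sign depends only on the order and equality relations between the exponents, and is definable in $(\N,<)$. After multiplication by $D_k$, this covers the non-negativity of \eqref{code}, the atoms $x=y$, $x<y$ and $x+y=z$, and the condition $x<R^{n+1}$. Since $D_i$ divides $R$, whether \eqref{code} is an integer depends only on which exponents are zero, and this is definable as well.

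Finally, replace $p(\pi,x)$ by the statement that $p(\pi,n)$ holds for the least $n$ with $x<R^{n+1}$. Trace and relation quantifiers are kept, as $t\mapsto t^R$ is a bijection from $T$ to $T^R$. The resulting sentence is $\varphi^\flat$. \qed
\end{proof}

\begin{proof}[of the lower bounds in Theorem \ref{complexity}]
Call an $X$-free quantifier-free formula \emph{simple} if all its atoms refer to one trace variable, apart from those in subformulas of the form $GFb_\rho$. Such a subformula has the same truth value at all times, and this value depends only on the stutter class of $\rho$. So the truth of a simple formula is unchanged when each trace is replaced by a stutter equivalent one. Consequently, every sentence built from simple formulas by Boolean connectives and trace quantifiers is stutter invariant. We reduce two standard tiling problems \cite{Tilings} using only such sentences. In both, the input consists of a tile set $D$, horizontal and vertical constraints $C_h,C_v\subseteq D^2$, designated tiles, and a number $m\geq1$ in unary.

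\emph{Model checking.} It is EXPSPACE-complete to decide whether some rectangle of width $2^m$ has a tiling whose first tile is $d_0$ and whose last tile is $d_1$. We identify propositions with singleton letters. A cell with tile $d$ and column number $z_1\ldots z_m$, least significant bit first, is written as $a_{1,z_1}\cdots a_{m,z_m}d$. There is a Kripke structure of polynomial size whose traces consist of $\#$ followed by one of the following: infinitely many cells, finitely many cells and then $\$^\omega$, or $b^\omega$.

In the formulas below, atoms without a trace variable refer to $\pi$. Put $\mathsf{tile}=\bigvee_{d\in D}d$ and $\mathsf{start}=a_{1,0}\vee a_{1,1}$, and define
\begin{align*}
\mathsf{bit}_j&=\neg\mathsf{tile}\;U\,a_{j,1}, &
\mathsf{next}(\chi)&=\neg\mathsf{tile}\;U\bigl(\mathsf{tile}\wedge(\mathsf{tile}\;U(\mathsf{start}\wedge\chi))\bigr),\\
\mathsf{is}_d&=\neg\mathsf{tile}\;U\,d, &
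\mathsf{col}&=\mathsf{start}\wedge\textstyle\bigwedge_j(\mathsf{bit}_j\leftrightarrow GFb_{\rho_j}).
\end{align*}
At the start of a cell, these read its bits and its tile, evaluate $\chi$ at the next cell, and test whether the cell is in the column selected by $\rho_1,\ldots,\rho_m$. Let $\psi$ be the conjunction of
\begin{align*}
&\#\,U\,(\mathsf{start}\wedge\mathsf{is}_{d_0}\wedge\textstyle\bigwedge_j\neg\mathsf{bit}_j),\\
&F(\mathsf{start}\wedge\neg\mathsf{next}(\top)\wedge\mathsf{is}_{d_1}\wedge\textstyle\bigwedge_j\mathsf{bit}_j),\\
&G\bigl(\mathsf{start}\wedge\mathsf{next}(\top)\rightarrow\textstyle\bigwedge_j(\mathsf{next}(\mathsf{bit}_j)\leftrightarrow(\mathsf{bit}_j\oplus\bigwedge_{i<j}\mathsf{bit}_i))\bigr),\\
&G\bigl(\mathsf{start}\wedge\mathsf{is}_d\wedge\textstyle\bigvee_j\neg\mathsf{bit}_j\rightarrow\neg\mathsf{next}(\mathsf{is}_{d'})\bigr)\quad\text{for }(d,d')\notin C_h,\\
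&G\bigl(\mathsf{col}\wedge\mathsf{is}_d\rightarrow\neg\mathsf{next}(\neg\mathsf{col}\;U(\mathsf{col}\wedge\mathsf{is}_{d'}))\bigr)\quad\text{for }(d,d')\notin C_v,
\end{align*}
where $\oplus$ is exclusive or. The first three lines say that $\pi$ lists a finite rectangle row by row, with the required first and last tiles. The fourth checks the horizontal constraints, and the fifth checks the vertical constraints in the selected column. Every column can be selected, since $GFb$ takes both truth values in the structure. The formula $\psi$ is simple and of polynomial size, and the structure satisfies $\exists\pi\forall\rho_1\ldots\forall\rho_m\,\psi$ if and only if a tiling exists.

\emph{Satisfiability.} It is 2NEXPTIME-complete to decide whether the square of side $2^{2^m}$ has a tiling with $d_0$ at the origin. We use the propositions $a_1,\ldots,a_m$, $b_1,\ldots,b_m$, $c_1,c_2$ and the tiles. A trace $\rho$ \emph{names} the $m$-bit number whose bits are the truth values of the formulas $GFb_{j,\rho}$. For each $j$ we require that every trace has a companion whose name differs from its own exactly in bit $j$. Then all $2^m$ names are present.

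Every trace $\pi$ also has two \emph{coordinates} of $2^m$ bits each. For $l\in\{1,2\}$, the bit of the $l$th coordinate at the position named by $\rho$ is the truth value of the simple formula
\[
F\bigl(c_{l,\pi}\wedge\textstyle\bigwedge_j(a_{j,\pi}\leftrightarrow GFb_{j,\rho})\bigr).
\]
The order of names is a Boolean combination of polynomial size of the formulas $GFb_{j,\rho}$. By quantifying over the bit positions $\rho$, we can therefore say with formulas of polynomial size that a coordinate is zero or maximal, that two coordinates are equal, and that one is the successor of another.

We now impose the following conditions.
\begin{itemize}
\item The first letter of every trace contains exactly one tile, and traces with the same coordinates have the same tile.
\item Some trace has coordinates $(0,0)$ and tile $d_0$.
\item If a coordinate of a trace is not maximal, then some trace has the coordinates obtained by incrementing it.
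\item Horizontal and vertical neighbours satisfy $C_h$ and $C_v$, respectively.
\end{itemize}
The conjunction of all these requirements is stutter invariant and has a prenex form of polynomial size. Every model determines a tiling. Conversely, a tiling gives a model with one trace for each combination of a cell and a name, since names, coordinates and tiles can be prescribed independently. \qed
\end{proof}

\end{document}
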